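\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\expit}{\operatorname{expit}}

\title{\textbf{Difference-in-Differences With an Unrestricted Missingness Mechanism: Identification and Efficient Estimation From a Binary Shadow Variable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average treatment effect on the treated (ATT) in a two-period panel whose continuous follow-up outcome is missing not at random. The response probability may be any positive function of both outcomes, the treatment and the covariates. The only shadow variable is binary, so completeness fails. In a changes-in-changes model with exchangeable shocks, we show that the ATT is identified unless the regression of the shadow variable on the two outcomes lies in an explicit exceptional class. The leading exceptions are additive index models, and logistic links are the only smooth links that still guarantee identification there. For bounded outcomes we derive the efficient influence function, find when the information vanishes, and construct an efficient root-$n$ estimator. Its confidence intervals are valid uniformly over all measurable response probabilities bounded away from zero and one.
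\end{abstract}

\section{Introduction}

A difference-in-differences (DID) study needs a second observation on each unit, and whether a unit supplies one often depends on what it would report. Corrections for such attrition usually restrict how response depends on the two outcomes. Hirano et al.\ (2001) use an additive response model together with a refreshment sample. Ghanem et al.\ (2024) use the changes-in-changes model of Athey and Imbens (2006) and require its time invariance to hold conditional on response. That allows response rules that treat the two periods symmetrically, but generally excludes response driven by the follow-up outcome or by its growth.

A shadow variable offers another route. It is a fully observed variable that is related to the outcome and excluded from the response mechanism (D'Haultf\oe uille, 2010; Miao et al., 2024). Li and Mu (2026) bring this approach to DID and identify the ATT under a completeness condition. They point out that completeness fails for a continuous outcome and a binary shadow variable. This is the situation in their application, where the outcome is household debt and the shadow variable is hukou status. They therefore specify the odds ratio parametrically, and they leave efficiency theory for future work.

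The general theory does not close this gap. Beppu and Morikawa (2024) handle categorical shadow variables through parametric response models. Li, Miao and Tchetgen Tchetgen (2023) characterize the identification of a mean without completeness. For a binary shadow variable, however, their condition requires its conditional probability to be affine in the missing outcome. Chen, Simchi-Levi and Xiong (2026) drop completeness and obtain bounds.

We show that the panel structure can replace both completeness and the response model. The regression of the shadow variable on the two outcomes is unaffected by nonresponse. If shocks are exchangeable over time, this regression becomes symmetric once the effects of time and treatment are removed from the second outcome. These effects can therefore be found by restoring the symmetry. Theorem~\ref{t1} determines exactly when the symmetry equation has a unique solution, and which index models remain identified when it does not. Theorem~\ref{t2} gives the efficiency bound, which involves a well-posed integral equation. Theorem~\ref{t3} shows that the bound is attained with no model, smoothness condition or rate condition for the response probability. To our knowledge, these are the first such results for a binary shadow variable and an unrestricted dependence of response on both outcomes.

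Several ingredients are borrowed. Regressing a fully observed variable on the missing outcome is the idea of Tang, Little and Raghunathan (2003). Honor\'e (1992) and Kyriazidou (1997) use exchangeability in panels with a known truncation rule and with an index model for selection, respectively. The special role of the logistic link parallels the finding of Chamberlain (2010) for binary panels. Our estimator uses a form of bias-corrected matching (Abadie and Imbens, 2011).

\section{Setup}

We observe $n$ independent copies of $O=(D,U,Z,Y_0,R,RY_1)$. Here $D\in\{0,1\}$ is the treatment, $U$ collects covariates and $Z\in\{0,1\}$ is the shadow variable. The baseline outcome $Y_0$ is always recorded. The follow-up outcome $Y_1=Y_1(D)$ is recorded when $R=1$. Potential outcomes are integrable, and the target is
\[
\tau=\E[Y_1(1)-Y_1(0)\mid D=1].
\]

\begin{assumption}[Exchangeable Changes-in-Changes]\label{a1}
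For $d=0,1$:
\begin{enumerate}
\item $Y_1(d)=h_d(V_d,U)$, where $V_d$ is latent and the unknown function $h_d(\cdot,u)$ is continuous and strictly increasing on an open interval $I_u$.
\item Given $(D,U,Z)$, the pairs $(Y_0,V_d)$ and $(V_d,Y_0)$ have the same law.
\item Given $D=d$ and $U=u$, the pair $(Y_0,V_d)$ has a density $f_d(\cdot,\cdot,u)$ that is positive on $I_u^2$ and zero elsewhere. Also $\pi=\Pr(D=1)>0$ and $\Pr(D=1\mid U)<1$.
\end{enumerate}
\end{assumption}

The simplest instance is the fixed effects model $Y_0=A+\varepsilon_0$, $Y_1(d)=A+\lambda(U)+d\tau(U)+\varepsilon_1$, with $\varepsilon_0,\varepsilon_1$ exchangeable given $(A,D,U,Z)$. The fixed effect and the law of the shocks may depend on $(D,U,Z)$. Each period and arm may also apply its own unknown increasing transformation, so effects may vary across quantiles.

Assumption~\ref{a1} is not implied by the conditional parallel trends assumption of Li and Mu (2026). It strengthens the time invariance of Athey and Imbens (2006) to exchangeability, applies it to both potential outcomes, and excludes $Z$ from $h_d$. In return, the response mechanism needs only the following condition.

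\begin{assumption}[Binary Shadow Variable]\label{a2}
For $d=0,1$:
\begin{enumerate}
\item $\Pr(R=1\mid Y_0,Y_1,D=d,U,Z)=q_d(Y_0,Y_1,U)>0$.
\item The function $m_d(y_0,y_1,u)=\Pr(Z=1\mid Y_0=y_0,Y_1=y_1,D=d,U=u)$ is continuous in $(y_0,y_1)$. For no $y_0$ is it constant on an interval of values of $y_1$.
\end{enumerate}
\end{assumption}

Part (i) is the exclusion restriction of Li and Mu (2026), with $Y_0$ counted among the covariates. Response may depend on $Y_1-Y_0$, on $Y_1$, or on the pair in any other way. Part (ii) is a relevance condition.

\section{Identifiability, Identification and Estimation}

We call a value of $(d,u)$ a \emph{stratum} and omit it from the notation when it is fixed. Let $J=h(I)$. Within a stratum, the data reveal the density $\bar f$ of $Y_0$, the regression $\bar m(x)=\Pr(Z=1\mid Y_0=x)$, and the measure $G(\cdot)=\Pr\{(Y_0,Y_1)\in\cdot\,,R=1\}$.

\begin{proposition}\label{p1}
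Under Assumptions~\ref{a1} and~\ref{a2}, $I$, $J$ and $m$ are identified from respondents, and
\begin{gather}
M(x,x'):=m(x,h(x'))=m(x',h(x))\qquad\text{for all }x,x'\in I,\label{sym}\\
\tau=\E[h_1(Y_0,U)-h_0(Y_0,U)\mid D=1].\label{att}
\end{gather}
An increasing homeomorphism $\tilde h:I\to J$ is compatible with the observed law of the stratum if and only if $\tilde M(x,x')=m(x,\tilde h(x'))$ is symmetric and some positive symmetric density $\tilde f$ has the following two properties. First,
\begin{equation}\label{marg}
\int\tilde f(x,x')\,(1,\tilde M(x,x'))\,dx'=\bar f(x)\,(1,\bar m(x))\quad\text{for almost every }x.
\end{equation}
Second, $G$ has a density with values in $(0,1]$ with respect to the law of $(x,\tilde h(x'))$ under $\tilde f$.
\end{proposition}

Equation~\eqref{sym} does not involve $q$. It also restricts the observed law, because a function of one variable must symmetrize a function of two. All proofs are in the Appendix.

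\subsection{Identification}

Two forms of $m$ need separate attention. We call $m$ an \emph{index} if
\[
m(y_0,y_1)=\psi\{a(y_0)+b(y_1)\},
\]
where $\psi,a,b$ are continuously differentiable with positive derivatives. We call $m$ \emph{periodic} if there are increasing homeomorphisms $a:I\to\mathbb R$ and $b:J\to\mathbb R$ such that
\[
m(y_0,y_1)=\Psi\{a(y_0),b(y_1)\},\qquad \Psi(t+1,t')=\Psi(t,t'+1).
\]
Both are properties of the observed law. An index whose components $a,b$ have range $\mathbb R$ is periodic. A function $m$ that has a limit as $(y_0,y_1)\to(\sup I,\inf J)$ is never periodic, since $\Psi(t,t')=\Psi(t+j,t'-j)$ would then be constant.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item The map $h$ is the only increasing homeomorphism $I\to J$ solving \eqref{sym} if and only if $m$ is not periodic. When this holds in almost every stratum, $\tau$ and the laws of $Y_1(0)$ and $Y_1(1)$ given $D=1$ are identified, whatever $q_0$ and $q_1$ are.
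\item If $m$ is an index, then $h=b^{-1}(a+c)$ for a constant $c$. If moreover $\psi(t)=\alpha+\beta\expit(t)$ and $\E e^{|a(Y_0)|}<\infty$, then $c$ is identified by
\begin{equation}\label{logit}
e^{c}=\frac{\E[(Z-\alpha)e^{-a(Y_0)}]}{\E[(\alpha+\beta-Z)e^{a(Y_0)}]},
\end{equation}
where expectations are over all units of the stratum.
\item Let $\psi:\mathbb R\to(0,1)$ be $C^4$ with $\psi'>0$, and not of the form $\alpha+\beta\expit(\lambda t+\gamma)$. Then two models satisfy Assumptions~\ref{a1} and~\ref{a2} with $m_d=\psi(y_0+y_1)$, generate the same observed law, and have different ATTs. In both, $0<q_d<1$ and $Y_0$ has all exponential moments.
\end{enumerate}
\end{theorem}

The constants $\lambda$ and $\gamma$ can be absorbed into $a$ and $b$, so parts (ii) and (iii) cover every smooth link on $\mathbb R$. Part (i) recovers $h$ from respondents alone. Part (ii) also uses the baseline records of nonrespondents.

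\begin{remark}
The failure in part (iii) reflects the generality of $q$. If $q$ is known not to depend on $y_0$, then $\Pr(Z=1\mid Y_1=h(x),R=1)=\bar m(x)$. This identifies $h$ whenever $\bar m$ is strictly monotone.
\end{remark}

\subsection{Efficiency Bound}

Write $W=(Y_0,Y_1,U)$ and $k=\dim W$. Fix an integer $s>\max(k/2+1,k^2/4)$. Without covariates, $s=3$ suffices. Discrete covariates can be handled by stratification.

\begin{assumption}[Regularity Conditions]\label{a3}
For $d=0,1$:
\begin{enumerate}
\item Given $D=d$, $W$ is supported on $[0,1]^k$ with a density bounded above and away from zero. The density $p(x,u)$ of $(Y_0,U)$ given $D=1$ is $C^s$.
\item On $[0,1]^k$, $m_d$ is $C^s$, takes values in $(0,1)$, and has positive derivatives in $y_0$ and $y_1$.
\item $q_d$ is measurable and $\epsilon\le q_d\le1-\epsilon$ for some $\epsilon>0$.
\end{enumerate}
\end{assumption}

Now $h(0)=0$ and $h(1)=1$, so \eqref{sym} gives $m(0,h(x))=m(x,0)$. Hence $h$ is identified, and it is $C^s$ with derivative $h'>0$ in $x$. This boundary identity alone does not give a root-$n$ rate. That rate depends on the linearization of \eqref{sym} with respect to $h$, which is
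\[
(L\xi)(x,x')=\mu(x,x')\xi(x')-\mu(x',x)\xi(x),\qquad \mu(x,x')=\partial_{y_1}m(x,h(x')).
\]
Let $g_d$ be the density of the measure $\Pr(W\in\cdot\,,D=d,R=1)$, and put
\[
v(x,x')=\frac{M(x,x')\{1-M(x,x')\}}{g(x,h(x'))\,h'(x')},\qquad w(x,x')=\frac1{v(x,x')+v(x',x)}.
\]
In each stratum, consider the equation
\begin{equation}\label{fred}
(\mathcal A\xi)(x'):=\int_0^1 w(x,x')\,(L\xi)(x,x')\,\mu(x,x')\,dx=p(x').
\end{equation}
The operator $\mathcal A$ is multiplication by a positive function minus an integral operator. Thus \eqref{fred} is a Fredholm equation of the second kind, whereas the odds ratio solves an equation of the first kind.

\begin{proposition}\label{p2}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item In a given stratum, $m$ is an index if and only if $L$ has a nonzero kernel in $L^2[0,1]$. The kernel is then spanned by the positive function $\xi_\circ(x)=\mu(x,0)/\mu(0,x)$.
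\item If $m$ is an index in no stratum, then $\|L\xi\|_2\ge c\|\xi\|_2$ for a constant $c>0$ common to all strata. Equation~\eqref{fred} has a unique solution $\xi^*$, and it is uniformly bounded.
\end{enumerate}
\end{proposition}

In case (ii), define the antisymmetric function $K=wL\xi^*$, and define $\kappa$ on $[0,1]^k$ by $\kappa(x,h(x'))=K(x,x')/h'(x')$. Let
\begin{equation}\label{eif}
\varphi(O)=\frac D\pi\{h_1(Y_0,U)-h_0(Y_0,U)-\tau\}-(2D-1)R\,\frac{\kappa_D(W)}{g_D(W)}\{Z-m_D(W)\}.
\end{equation}

One further definition is needed. A symmetric function $M$ on a compact square is \emph{fractional} if there are continuous $\beta_0,\beta_1$, not both identically zero, with
\begin{equation}\label{frac}
\beta_0(x)+\beta_0(x')+M(x,x')\{\beta_1(x)+\beta_1(x')\}\equiv0.
\end{equation}
Such an identity yields the extra restriction $\E[\beta_0(Y_0)+Z\beta_1(Y_0)]=0$, of which \eqref{logit} is an instance. We exclude it for the lower bound only. Efficiency and regularity are meant as in van der Vaart (1998, Section 25.3), relative to the smooth submodels described in Appendix~\ref{app:t2}.

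\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that, at the true law, $f_0$ and $f_1$ are continuous on $[0,1]^k$ and $M$ is fractional in no stratum.
\begin{enumerate}
\item If $m$ is an index in no stratum, then $\varphi$ is the efficient influence function of $\tau$. The efficiency bound is
\[
\Omega=\pi^{-1}\operatorname{Var}\{h_1(Y_0,U)-h_0(Y_0,U)\mid D=1\}+\sum_{d=0}^1\int p\,\xi_d^*\,dx\,du.
\]
\item If, for some $d$, $m_d(\cdot,\cdot,u)$ is an index for a set of $u$ of positive probability, then no regular root-$n$ estimator of $\tau$ exists.
\end{enumerate}
\end{theorem}

Without continuous covariates, the two cases are exhaustive.

\subsection{Estimation}

Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$. The other $n_1=n-n_0$ observations form the main sample, and sums over $i$ run over that sample. Let $\delta=n^{-1/(2s+k)}$. Partition $[0,1]^k$ into equal cubes of side $\ell\asymp(n^{-1}\log^3n)^{1/k}$.

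\medskip\noindent\textbf{Step 1:} On the pilot sample, compute the local polynomial estimators $\hat m_d$ and $\hat p$ described in Appendix~\ref{app:t3}. In each stratum, define $\hat h$ by
\begin{equation}\label{pilot}
\frac{\hat m(0,\hat h(x))-\hat m(0,0)}{\hat m(0,1)-\hat m(0,0)}=\frac{\hat m(x,0)-\hat m(0,0)}{\hat m(1,0)-\hat m(0,0)}.
\end{equation}

\noindent\textbf{Step 2:} Let $\hat g_d$ be the pilot histogram estimator of $g_d$ on the cubes. Substitute $(\hat m,\hat h,\hat g,\hat p)$ into \eqref{fred} and solve it. This gives $\hat\xi_d$, $\hat K_d$ and $\hat\kappa_d$.

\medskip\noindent\textbf{Step 3:} Let $N_{d,C}$ count the main-sample respondents with $D_i=d$ and $W_i$ in cube $C$. On $C$, let $\check m_d$ equal $\hat m_d$ plus the average of their residuals $Z_i-\hat m_d(W_i)$.

\medskip\noindent\textbf{Step 4:} Compute
\[
\hat\tau=\frac{\sum_iD_i\{\hat h_1(Y_{i0},U_i)-\hat h_0(Y_{i0},U_i)\}}{\sum_iD_i}-\int\hat\kappa_1\check m_1+\int\hat\kappa_0\check m_0 .
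\]
Put $\hat\omega_d=n_1N_{d,C}^{-1}\int_C\hat\kappa_d$ on $C$. Obtain $\hat\varphi$ from \eqref{eif} by replacing $(\pi,h_d,\tau,\kappa_d/g_d,m_d)$ with $(n_1^{-1}\sum_iD_i,\hat h_d,\hat\tau,\hat\omega_d,\hat m_d)$. Set $\hat\Omega=n_1^{-1}\sum_i\hat\varphi(O_i)^2$.

\medskip
The two integrals in Step 4 measure the asymmetry left by the pilot maps. If a step is undefined, set $(\hat\tau,\hat\Omega)=(0,1)$. The probability of this event tends to zero.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that $m$ is an index in no stratum. Then
\[
\hat\tau-\tau=\frac1{n_1}\sum_i\varphi(O_i)+o_p(n^{-1/2}),\qquad \sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\Omega).
\]
Moreover, hold the law of $(D,U,Z,Y_0,Y_1)$ fixed and let $q=(q_0,q_1)$ range over all measurable functions with values in $[\epsilon,1-\epsilon]$. Then, with $\Phi$ the standard normal distribution function,
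\[
\sup_q\,\sup_{t\in\mathbb R}\left|\Pr\nolimits_q\left\{\sqrt n(\hat\tau-\tau)\le t\,\hat\Omega^{1/2}\right\}-\Phi(t)\right|\to0.
\]
\end{theorem}

\section{Examples}

\begin{example}[Gaussian fixed effects]
Let $Y_0=A+\varepsilon_0$ and $Y_1=h(A+\varepsilon_1)$, where $h$ is an increasing diffeomorphism. Given $Z=z$, let $A\sim\mathcal N(\theta_z,\rho^2)$ and $\varepsilon_0,\varepsilon_1\sim\mathcal N(0,\sigma_z^2)$ be independent.

If $\sigma_0\ne\sigma_1$, the log odds of $M$ is a quadratic with definite leading part. Then $m$ has a limit at $(\sup I,\inf J)$, and Theorem~\ref{t1}(i) applies. If $\sigma_0=\sigma_1$ and $\theta_0\neq\theta_1$, the log odds is affine in $x+x'$. Theorem~\ref{t1}(ii) then applies, after relabeling $Z$ if necessary. Thus any dependence between $Z$ and the outcomes identifies $h$, under every response mechanism.

In the second case with affine $h$, respondents follow an ordinary logistic regression $m=\expit(\gamma_0+\gamma_1y_0+\gamma_2y_1)$, and
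\[
h(x)=\frac1{\gamma_2}\left\{\gamma_1x-\gamma_0+\log\frac{\E[Ze^{-\gamma_1Y_0}]}{\E[(1-Z)e^{\gamma_1Y_0}]}\right\}.
\]
\end{example}

\begin{example}[Both cases of Theorem~\ref{t2}]
Let $M=\Phi\{x+x'+\eta(x-x')^2\}$ on $[0,1]^2$. At $\eta=0$ this is an index. It is not fractional, because $\Phi''/\Phi'=-t$ violates the equation in Lemma~\ref{l2}. So no regular root-$n$ estimator exists. For small $\eta\neq0$, $M$ is still not fractional, by Lemma~\ref{l1}. It is not an index, because $\log(\partial_xM/\partial_{x'}M)=2\operatorname{artanh}\{2\eta(x-x')\}$ is not additively separable. So $\hat\tau$ is efficient.
\end{example}

\section{Conclusion}

With exchangeable shocks, one binary shadow variable identifies the ATT under an unrestricted response mechanism, outside an explicit class of regressions. Efficient inference is possible without recovering that mechanism.

The results have limits. The inference theory requires outcomes with known bounded ranges and a monotone regression $m$. It does not cover index models, including logistic ones. Its uniformity is over response mechanisms, and does not extend to sequences along which the shadow variable weakens or $m$ approaches an index. The finite-sample behavior of the estimator is not examined here.

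\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{Journal of Business \& Economic Statistics} 29, 1--11.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Beppu, K. and Morikawa, K. (2024). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.

Dar\'oczy, Z., Maksa, Gy. and P\'ales, Zs. (2004). On two-variable means with variable weights. \emph{Aequationes Mathematicae} 67, 154--159.

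D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

Ghanem, D., Hirshleifer, S., K\'edagni, D. and Ortiz-Becerra, K. (2024). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69, 1645--1659.

Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.

Kyriazidou, E. (1997). Estimation of a panel data sample selection model. \emph{Econometrica} 65, 1335--1364.

Li, J. and Mu, D. (2026). Semiparametric difference-in-differences estimation with missing not at random data: a shadow variable approach. arXiv:2606.08474.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society B} 85, 913--935.

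Losonczi, L. (1999). Equality of two variable weighted means: reduction to differential equations. \emph{Aequationes Mathematicae} 58, 223--241.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science} 1(2).

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika} 90, 747--764.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par}

\section*{Appendix}
\appendix
\refstepcounter{section}

\subsection{Proof of Proposition~\ref{p1}}

Since $q>0$, the measure $G$ charges every open subset of $I\times J$, which identifies both intervals. Assumption~\ref{a2}(i) gives $\Pr(Z=1\mid Y_0,Y_1,R=1)=m(Y_0,Y_1)$. Continuity then determines $m$ everywhere.

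Both $f$ and $fM$, the density of $(Y_0,V)$ on $\{Z=1\}$, are symmetric almost everywhere. As $f>0$ and $M$ is continuous, \eqref{sym} follows. Given $(D=1,U)$, the variables $V_d$ and $Y_0$ have the same law. So $Y_1(d)$ and $h_d(Y_0,U)$ have the same law given $D=1$, which proves \eqref{att}.

The conditions on $\tilde h$ are necessary, because any compatible model supplies such an $\tilde f$. Conversely, draw $(Y_0,V)$ from $\tilde f$, set $V_0=V_1=V$, and put $Y_1=\tilde h(V)$. Given the outcomes, draw $Z$ and $R$ independently, with success probabilities $m$ and the stated density of $G$. This reproduces the law of $(Y_0,Y_1,Z)$ on $\{R=1\}$. By \eqref{marg} it reproduces the law of $(Y_0,Z)$. By subtraction it also reproduces the law of $(Y_0,Z)$ on $\{R=0\}$. \qed

\subsection{Two Lemmas on Fractional Functions}

\begin{lemma}\label{l1}
Let $Q$ be a compact interval. Let $M$ be continuous, symmetric and not fractional on $Q^2$, with $M(x,\cdot)$ nonconstant for every $x$. There are $c,C>0$ such that the following holds for every continuous symmetric $\tilde M$ with $\|\tilde M-M\|_\infty\le c$. The function $\tilde M$ is not fractional, and for every bounded measurable $r:Q\to\mathbb R^2$ there is a symmetric $F$ with
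\[
\int_QF(x,x')\,(1,\tilde M(x,x'))\,dx'=r(x),\qquad\|F\|_\infty\le C\|r\|_\infty.
\]
If $M$ and $\tilde M$ depend continuously on $u$ in a compact set, the constants can be chosen independently of $u$, and $F$ is jointly measurable when $r$ is.
\end{lemma}

\begin{proof}
Put $E=(1,M)^\top$. For bounded measurable $\beta:Q\to\mathbb R^2$, let $F_\beta(x,x')=E(x,x')^\top\{\beta(x)+\beta(x')\}$ and
\[
(\mathcal B\beta)(x)=\int F_\beta E\,dx'=\Big(\int EE^\top dx'\Big)\beta(x)+\int EE^\top\beta(x')\,dx'.
\]
The matrix in parentheses is continuous in $x$. It is positive definite because $M(x,\cdot)$ is nonconstant. The last term is a compact operator whose values are continuous functions. If $\mathcal B\beta=0$, then $\beta$ is therefore continuous, and
\[
0=\int\beta^\top\mathcal B\beta=\tfrac12\iint F_\beta^2.
\]
Thus $F_\beta=0$, and $\beta=0$ because $M$ is not fractional. By the Fredholm alternative, $\mathcal B$ has a bounded inverse.

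Invertibility persists, with a uniform bound, when $M$ is replaced by a nearby $\tilde M$. It rules out \eqref{frac} for $\tilde M$, and $\beta=\mathcal B^{-1}r$ gives the required $F=F_\beta$. Uniformity in $u$ follows from compactness. Measurability holds because the inverse is a continuous matrix multiplier plus an integral operator with a jointly continuous kernel.
\end{proof}

The next lemma is a case of the known equality problem for weighted and quasi-arithmetic means (Losonczi, 1999; Dar\'oczy, Maksa and P\'ales, 2004). We include a short proof.

\begin{lemma}\label{l2}
Let $\psi$ be $C^4$ with $\psi'>0$, and put $\chi=\psi''/\psi'$. If $\psi(x+x')$ is fractional on $Q^2$, then $\chi''=\chi\chi'$ on $2Q$. If $\psi$ is bounded and this equation holds on $\mathbb R$, then $\psi(t)=\alpha+\beta\expit(\lambda t+\gamma)$.
\end{lemma}

\begin{proof}
Setting $x'=x$ in \eqref{frac} gives $\beta_0(x)=-\psi(2x)\beta_1(x)$. Hence $\beta_1\not\equiv0$ and
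\[
\beta_1(x)\{\psi(x+x')-\psi(2x)\}=\beta_1(x')\{\psi(2x')-\psi(x+x')\}.
\]
For $x\ne x'$ the two braces are nonzero and have the same sign. So $\beta_1$ has no zeros and is $C^4$. Put $B(t)=-\log|\beta_1(t/2)|$. Taking $2x=t-\theta$ and $2x'=t+\theta$ gives
\[
B(t+\theta)-B(t-\theta)=\log\frac{\psi(t+\theta)-\psi(t)}{\psi(t)-\psi(t-\theta)}=\chi\theta+\frac{\chi''+\chi\chi'}{12}\theta^3+o(\theta^3).
\]
The left side is $2B'\theta+B'''\theta^3/3+o(\theta^3)$. Thus $B'=\chi/2$, and the cubic terms give $\chi''=\chi\chi'$.

If this holds on $\mathbb R$, then $\zeta=\chi^2/4-\chi'/2$ is constant, and $y=(\psi')^{-1/2}$ solves $y''=\zeta y$. We have $y>0$ on $\mathbb R$ and $\int y^{-2}<\infty$. These conditions force $\zeta>0$ and positive coefficients on both exponential solutions. So $y$ is proportional to $\cosh\{(\lambda t+\gamma)/2\}$, and integrating $y^{-2}$ gives the claim.
\end{proof}

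\subsection{Proof of Theorem~\ref{t1}}

\noindent\emph{Part (i).} Let $\tilde h\ne h$ be another solution, and put $T=h^{-1}\circ\tilde h$. Both $M(x,x')$ and $M(x,Tx')$ are symmetric, so
\begin{equation}\label{swap}
M(Tx,x')=M(x,Tx').
\end{equation}
The same identity holds for $T^{-1}$.

Suppose that $T$ has a fixed point in $I$. Then some component $I'$ of $\{x:Tx\ne x\}$ has an endpoint $x_0\in I$, and $Tx_0=x_0$. By \eqref{swap}, $M(x_0,\cdot)$ is invariant under $T$. The iterates of $T$ or of $T^{-1}$ carry every point of $I'$ toward $x_0$. By continuity $M(x_0,\cdot)$ is constant on $I'$, contrary to Assumption~\ref{a2}(ii).

So $T$ has no fixed point. Replacing it by its inverse if necessary, assume $Tx>x$. For any $x_0$, the intervals $[T^jx_0,T^{j+1}x_0)$, $j\in\mathbb Z$, partition $I$. Map $[x_0,Tx_0]$ affinely onto $[0,1]$ and extend this map by $a(Tx)=a(x)+1$. With $b=a\circ h^{-1}$, equation \eqref{swap} says that $m$ is periodic.

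Conversely, let $m$ be periodic. Define $T_1$ and $T_2$ by $a(T_1x)=a(x)+1$ and $b(h(T_2x))=b(h(x))+1$. Then $M(x,T_2T_1x')=M(T_1x,T_1x')$, which is symmetric. Since $T_2T_1x>x$, the map $h\circ T_2\circ T_1$ is a second solution.

The remaining claims hold because $Y_1(d)$ has the law of $h_d(Y_0,U)$ given $D=1$.

\medskip\noindent\emph{Part (ii).} Since $\psi$ is injective, \eqref{sym} says that $b\circ h-a$ is a constant $c$. For the logistic link, put $H=1+e^{a(Y_0)+a(V)+c}$. Conditioning on $(Y_0,V)$ gives
\[
\E[(Z-\alpha)e^{-a(Y_0)}]=\beta e^c\,\E[e^{a(V)}/H],\qquad
\E[(\alpha+\beta-Z)e^{a(Y_0)}]=\beta\,\E[e^{a(Y_0)}/H].
\]
The two expectations on the right are finite and positive. They are equal by exchangeability, which proves \eqref{logit}.

\medskip\noindent\emph{Part (iii).} Write $M_c(x,x')=\psi(x+x'+c)$. By Lemma~\ref{l2}, $M_0$ is not fractional on $Q^2$ for some compact interval $Q\supset[0,3]$. For small $c\in(0,1)$, we construct positive symmetric functions $f,\tilde f$ on $\mathbb R^2$ with
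\begin{equation}\label{match}
\int f\,(1,M_0)\,dx'=\int\tilde f\,(1,M_c)\,dx'\quad\text{for every }x.
\end{equation}
Let $\iota_+$ and $\iota_-$ be the indicators of $[2,3]$ and $[0,1]$, and let $\phi=\Phi'$. Define
\[
\Gamma(x)=\int\{M_0(x,x')\iota_+(x')-M_c(x,x')\iota_-(x')\}\,dx',\qquad \nu=\Gamma\phi,
\]
\[
\Lambda(x)=\phi(x)\int\nu(x')(M_c-M_0)(x,x')\,dx'.
\]
Monotonicity of $\psi$ gives $0<\Gamma<1$, so $0<\nu\le\phi$ and $0\le\Lambda\le\phi$. Writing $(\nu\otimes\Lambda)(x,x')=\nu(x)\Lambda(x')$, set
\[
f_\pm=\mathbf 1_{Q^2}+c\,(\nu\otimes\nu+\Lambda\otimes\iota_\pm+\iota_\pm\otimes\Lambda),\qquad
r(x)=\int\{f_+\,(1,M_0)-f_-\,(1,M_c)\}\,dx'.
\]
The terms $\nu\otimes\nu$ contribute $c\,(0,-\Gamma\Lambda)$ to $r$. The terms $\Lambda\otimes\iota_\pm$ contribute $c\,(0,\Gamma\Lambda)$, so these contributions cancel. The other terms contribute zero outside $Q$ and $O(c)$ uniformly on $Q$.

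Lemma~\ref{l1} with $\tilde M=M_c$ now gives a symmetric $F=O(c)$, supported on $Q^2$, such that $f=f_+$ and $\tilde f=f_-+F$ satisfy \eqref{match}. For small $c$ both are positive. They have the same total mass, so we normalize them to be densities. Their common marginal is $O(\phi)$ outside $Q$.

For the treated group, use $f$ with $h_1(x)=x$ in one model and $\tilde f$ with $h_1(x)=x+c$ in the other. In both, take $m_1=\psi(y_0+y_1)$ and choose the response probability so that $G$ has Lebesgue density
\[
\tfrac12\min\{f(y_0,y_1),\tilde f(y_0,y_1-c)\}.
\]
By \eqref{match} and Proposition~\ref{p1}, the observed laws agree. For the control group, use the first specification in both models, so that $h_0(x)=x$. The two ATTs are $0$ and $c$. \qed

\subsection{Proof of Proposition~\ref{p2}}

\noindent\emph{Part (i).} Suppose that $L\xi=0$. For almost every $x$ we have $\xi(x')=\xi(x)\mu(x',x)/\mu(x,x')$ for almost every $x'$. So $\xi$ has a continuous version, and the identity holds everywhere. Taking $x=0$ gives $\xi=\xi(0)\xi_\circ$.

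If the kernel is nonzero, define $a$ by $a'=h'/\xi_\circ$. Symmetry of $M$ gives
\[
\frac{\partial_{x'}M(x,x')}{a'(x')}=\mu(x,x')\xi_\circ(x')=\mu(x',x)\xi_\circ(x)=\frac{\partial_xM(x,x')}{a'(x)}.
\]
In the coordinates $(a(x),a(x'))$, the function $M$ thus has equal positive partial derivatives on a square. Hence $M=\psi\{a(x)+a(x')\}$ with $\psi'>0$, and $m$ is an index with $b=a\circ h^{-1}$.

Conversely, for an index we have $\mu(x,x')=\psi'\{a(x)+a(x')+c\}\,b'(h(x'))$. So $\xi=1/b'(h)$ solves $L\xi=0$. It is bounded, by the identity in the first paragraph.

\medskip\noindent\emph{Part (ii).} For every bounded symmetric weight $w$, the operator $\mathcal A$ is self-adjoint and
\begin{equation}\label{form}
\langle\mathcal A\xi,\xi\rangle=\tfrac12\iint w\,(L\xi)^2.
\end{equation}
First take $w=1$. Then $\mathcal A$ is an invertible multiplication operator minus a compact operator, and it is injective by part (i). It is therefore invertible. Being nonnegative, it is also coercive, so $\|L\xi\|_2\ge c\|\xi\|_2$. The constant is uniform because $L$ is norm-continuous in $u$ on a compact set.

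The actual weight $w$ is bounded above and away from zero. By \eqref{form}, equation \eqref{fred} has a unique solution, uniformly bounded in $L^2$. The equation reads
\[
\xi(x')\int w(x,x')\mu(x,x')^2\,dx=p(x')+\int w(x,x')\mu(x,x')\mu(x',x)\xi(x)\,dx,
\]
which gives a uniform bound in the supremum norm. \qed

\subsection{Proof of Theorem~\ref{t2}}\label{app:t2}

A \emph{smooth submodel} is a path $P_t$ of observed laws, generated by models satisfying Assumptions~\ref{a1}--\ref{a3}, with two properties. Its likelihood ratio is $1+tS+o(t)$ uniformly, for a bounded score $S$. Its functions $m_t$ and $h_t$ are jointly $C^1$ in $t$ and their arguments. A dot denotes the derivative at $t=0$.

\medskip\noindent\emph{Construction of submodels.} Choose a smooth centered function $S_0(D,U,Y_0)$. For each $d$, choose a smooth $\eta(x,u)$ vanishing near $x=0$ and $x=1$, and a smooth $N(x,x',u)$ symmetric in $(x,x')$. Put
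\[
h_t=h+t\eta,\qquad M_t=M+tN,\qquad m_t(x,y)=M_t(x,h_t^{-1}(y)).
\]
Define $P_t$ by multiplying the law of $(D,U,Y_0)$ by $1+tS_0$ and replacing $m$ by $m_t$ among respondents. Keep the law of $(R,RY_1)$ given $(D,U,Y_0)$ unchanged. Also keep the law of $Z$ given $(D,U,Y_0,R=0)$ unchanged. The score is
\begin{equation}\label{score}
S=S_0+R\,\frac{\dot m_D\,(Z-m_D)}{m_D(1-m_D)},\qquad \dot m(x,h(x'))=N(x,x')-\mu(x,x')\eta(x').
\end{equation}
These scores form a linear space.

We must check that $P_t$ is generated by a model. Uniformly over strata, $\bar f_t=\bar f+O(t)$ and $\bar m_t=\bar m+O(t)$. Apply Lemma~\ref{l1} with $\tilde M=M_t$ and
\[
r=\bar f_t\,(1,\bar m_t)-\int f\,(1,M_t)\,dx'=O(t).
\]
This gives a symmetric density $f_t=f+O(t)$ satisfying \eqref{marg} for $P_t$. Since $f$ is continuous, the density of $(x,h_t(x'))$ under $f_t$ converges uniformly to the density of $(Y_0,Y_1)$. Also $dG_t/dG=1+O(t)$. The implied response probability is therefore $q\{1+o(1)\}$, which lies in $[\epsilon/2,1-\epsilon/2]$ for small $t$. The construction in Proposition~\ref{p1} generates $P_t$, and the other conditions of Assumption~\ref{a3} are preserved.

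\medskip\noindent\emph{Part (i).} Along any smooth submodel, differentiating \eqref{sym} shows that $\dot m(x,h(x'))+\mu(x,x')\dot h(x')$ is symmetric. Integrate it against the antisymmetric function $K$ and use \eqref{fred}. This gives
\[
\int p\,\dot h_d=-\int\kappa_d\,\dot m_d.
\]
We also have $\dot m_d(W)=\E[\{Z-m_d(W)\}S\mid W,D=d,R=1]$. Differentiating \eqref{att} therefore gives $\dot\tau=\E[\varphi S]$. So $\varphi$ is a gradient.

Next take $\eta=\xi^*$ and $N(x,x')=\mu(x,x')\xi^*(x')-v(x,x')K(x,x')$. This $N$ is symmetric, because
\[
N(x,x')-N(x',x)=L\xi^*-K/w=0.
\]
In \eqref{score} these choices give $\dot m=-m(1-m)\kappa/g$. Use them for $d=1$, use their negatives for $d=0$, and let $S_0$ be the first term of \eqref{eif}. Then $S=\varphi$. Approximating $(S_0,\eta,N)$ in $L^2$ by admissible smooth functions shows that $\varphi$ lies in the closure of the space of scores. Hence it is the efficient influence function.

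The two terms of \eqref{eif} are uncorrelated. By antisymmetry of $K$ and \eqref{form}, the contribution of group $d$ to the variance of the second term is
\[
\int\frac{\kappa^2m(1-m)}g=\int K^2v=\frac12\int w\,(L\xi^*)^2=\int p\,\xi^*.
\]
Thus $\E\varphi^2=\Omega$.

\medskip\noindent\emph{Part (ii).} For the given $d$, let $\mathcal U$ be the closed set of $u$ on which $L\xi_\circ=0$. Put $\eta=\xi_\circ\mathbf 1_{\mathcal U}$ and $N(x,x')=\mu(x,x')\eta(x')$. Then $N$ is symmetric and $\dot m=0$. Take $S_0=0$, leave the other group unchanged, and approximate $(\eta,N)$ in $L^2$ by admissible smooth functions. Along the resulting sequence of submodels,
\[
\E S^2\to0,\qquad|\dot\tau|\to\int p\,\xi_\circ\mathbf 1_{\mathcal U}>0.
\]
These scores are eventually nonzero, since a nonzero element of the kernel of $L$ cannot vanish near $x=0$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of a regular estimator has $\mathcal N(0,\dot\tau^2/\E S^2)$ as a convolution factor for each submodel. As these variances diverge, that law would give probability zero to every bounded interval. This is impossible. \qed

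\subsection{Proof of Theorem~\ref{t3}}\label{app:t3}

The densities $g_d$ lie between two positive constants that do not depend on $q$. Until the last step we use no other property of them, so all stochastic orders are uniform in $q$. Let $\Pi$ denote Lebesgue averaging over each cube of side $\ell$.

\medskip\noindent\emph{Pilot estimators.} Cover $[0,1]^k$ by $O(\delta^{-k})$ overlapping subcubes of side of order $\delta$, with bounded overlap. On each, fit a polynomial of degree $s-1$ to $Z$ by least squares among pilot respondents of group $d$. Combine the fits through a smooth partition of unity with gradients $O(1/\delta)$. This defines $\hat m_d$.

Rescale each subcube to unit size. By Bernstein's inequality and a union bound, all normalized Gram matrices have eigenvalues bounded away from zero with probability tending to one. The fitted coefficients then differ from the Taylor coefficients by $O_p\{\delta^s+(\log n/(n_0\delta^k))^{1/2}\}$, uniformly over subcubes. For $\hat p$, use the orthogonal series density estimator with piecewise polynomials of the same degree and mesh, computed from the treated pilot units. The same inequality bounds its coefficients. Therefore
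\[
\|\hat m-m\|_\infty=O_p(\delta^s\log n),\qquad \|\nabla\hat m-\nabla m\|_\infty+\|\hat p-p\|_\infty=O_p(\delta^{s-1}\log n).
\]
The true pair $(m,h)$ satisfies \eqref{pilot}, and the derivatives of $m$ in $y_0,y_1$ are bounded away from zero. With probability tending to one, $\hat h$ is thus an increasing diffeomorphism of $[0,1]$, and
\[
\|\hat h-h\|_\infty=O_p(\delta^s\log n),\quad\|\hat h'-h'\|_\infty=o_p(1),\quad\|\hat\mu-\mu\|_\infty=O_p(\delta^{s-1}\log n).
\]

Each cube of side $\ell$ has an expected pilot count of order $\log^2n$ in each group. Chernoff's bound gives $\|\hat g/\Pi g-1\|_\infty=o_p(1)$, and the same holds for the main-sample histogram. So, with probability tending to one, $\hat w$ lies between fixed positive constants and $\|\hat L\xi\|_2\ge(c/2)\|\xi\|_2$ in every stratum. The proof of Proposition~\ref{p2}(ii) then shows that $\hat\xi$, $\hat K$ and $\hat\kappa$ exist and are bounded by a fixed constant.

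\medskip\noindent\emph{Removing the pilot error.} By construction, $\hat K$ is antisymmetric and $\int\hat K\hat\mu\,dx=\hat p$. Since $M$ is symmetric, a change of variables and Taylor's theorem give
\begin{align}
\int\hat\kappa\,m&=\int\hat K(x,x')\{m(x,\hat h(x'))-M(x,x')\}\notag\\
&=\int\hat K(x,x')\,\hat\mu(x,x')\,(\hat h-h)(x')+O_p(\delta^{2s-1}\log^2n)\notag\\
&=\int p\,(\hat h-h)+O_p(\delta^{2s-1}\log^2n).\label{bias}
\end{align}
The remainder is $o_p(n^{-1/2})$ because $s>k/2+1$. Conditional on the pilot sample, Chebyshev's inequality gives
\begin{equation}\label{avg}
\frac{\sum_iD_i(\hat h_d-h_d)(Y_{i0},U_i)}{\sum_iD_i}=\int p\,(\hat h_d-h_d)+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{The residual averages.} On a cube, $\check m-m$ equals the average of the errors $Z_i-m(W_i)$, plus the difference between $\hat m-m$ and its sample average there. That difference is at most a constant times $\ell\|\nabla\hat m-\nabla m\|_\infty$. Hence
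\begin{equation}\label{res}
\int\hat\kappa_d(\check m_d-m_d)=\frac1{n_1}\sum_{i:D_i=d}R_i\,\hat\omega_d(W_i)\{Z_i-m_d(W_i)\}+O_p(\ell\delta^{s-1}\log n).
\end{equation}
The remainder is $o_p(n^{-1/2})$, since $1/k+(s-1)/(2s+k)>1/2$ is equivalent to $s>k^2/4$.

Put $\bar\omega_d=\Pi\hat\kappa_d/\Pi g_d$. The histogram bound gives $\|\hat\omega_d-\bar\omega_d\|_\infty=o_p(1)$. Condition on the pilot sample and on all $(D_i,R_i,R_iW_i)$. Both weights are then fixed, and the errors in \eqref{res} are independent, bounded and centered. So replacing $\hat\omega_d$ by $\bar\omega_d$ changes the sum by $o_p(n^{-1/2})$. Combining \eqref{bias}--\eqref{res} yields
\begin{equation}\label{lin}
\hat\tau-\tau=\frac1{n_1}\sum_i\bar\varphi(O_i)+o_p(n^{-1/2}),
\end{equation}
where $\bar\varphi$ is \eqref{eif} with $\bar\omega_d$ in place of $\kappa_d/g_d$.

\medskip\noindent\emph{Uniform normality.} Given the pilot sample, the summands in \eqref{lin} are i.i.d., centered and bounded. We claim that their variance $\bar\Omega$ is bounded away from zero with probability tending to one. Indeed, $\int\hat\kappa\,\partial_{y_1}\hat m=\int\hat p=1+o_p(1)$, and $\|\partial_{y_1}\hat m-\Pi\partial_{y_1}m\|_\infty=o_p(1)$. Thus
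\[
\int(\Pi\hat\kappa)\,\partial_{y_1}m=1+o_p(1).
\]
This bounds $\|\Pi\hat\kappa\|_2$ from below. As the two terms of $\bar\varphi$ are uncorrelated, it also bounds $\bar\Omega$ from below.

Next, $\max_i|\hat\varphi(O_i)-\bar\varphi(O_i)|=o_p(1)$. So $\hat\Omega-\bar\Omega=o_p(1)$ by Chebyshev's inequality. The Berry--Esseen theorem, applied conditionally on the pilot sample, and $n_1/n\to1$ now prove the uniform statement.

\medskip\noindent\emph{The limit for fixed $q$.} Here all convergence is in probability. Since $\Pi g\to g$ in $L^2$, we have $\hat g\to g$ in $L^2$. Composition with $\hat h$, or with its inverse, is a uniformly bounded operator on $L^2$. On each fixed function it converges to composition with $h$, or with its inverse, as approximation by continuous functions shows. Therefore $\hat w\to w$ in $L^2$. Because $\xi^*$ is bounded,
\[
\hat{\mathcal A}(\hat\xi-\xi^*)=\hat p-p+(\mathcal A-\hat{\mathcal A})\xi^*\to0\quad\text{in }L^2.
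\]
Coercivity gives $\hat\xi\to\xi^*$. It follows that $\hat K\to K$, $\hat\kappa\to\kappa$ and $\bar\omega\to\kappa/g$ in $L^2$. A final conditional variance bound lets us replace $\bar\varphi$ by $\varphi$ in \eqref{lin}. The calculation of $\E\varphi^2=\Omega$ in Appendix~\ref{app:t2} used only Proposition~\ref{p2}(ii), so the central limit theorem completes the proof. \qed

\end{document}
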